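# A Sharp Max-Flow Min-Cut Inequality for Local Control of Acyclic Flow Networks with Finite Storage and Stochastic Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Road and data networks have limited storage, and their controllers seldom know which disruption is in progress. This paper determines how much throughput can be guaranteed under these two limitations. We consider acyclic single-commodity networks with Markovian disruptions and at most $L$ finite-storage links on any path. Let $C(\beta)$ be the long-run cost of the cheapest cut that may move over time and pays $\beta$ times the usable storage of each link that it releases. We show that (i) a local monotone feedback law with suitable gains stabilizes every demand below $\sup_\beta C(\beta)/(1+\beta L)$ without observing the disruption mode, with an explicit correction for sensor faults on finite-storage links; (ii) for every $L$ and $\beta$ the factor $1+\beta L$ is the best possible, even for centralized control that observes the mode and knows its statistics; (iii) for cell transmission networks without sensor faults, the largest factor that can be gained by observing the mode lies between $L+1$ and $(1+\sqrt L)^2$, and tends to $L+1$ as the fundamental diagrams become rectangular. For these networks, the case $\beta=0$ gives one capacity formula that contains both the expected-min-cut and the min-expected-cut capacities of Tang and Jin.

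## 1 Introduction

### 1.1 Motivation

Tang and Jin [1] proved two max-flow min-cut theorems for dynamic flow networks whose disruptions follow a Markov chain. If all links have infinite storage and unrestricted receiving flows, an open-loop control attains the *min-expected-cut capacity* (MECC). If the disruptions cap the sending and receiving flows, a mode-dependent control attains the *expected-min-cut capacity* (EMCC). The first control needs the mean capacities of the whole network. The second needs every junction to learn of every disruption at once.

In practice storage is finite, a junction sees only its own links, and sensors fail. For this case, [1] designs feedback by a network-wide numerical program, and raises the problem of guaranteeing performance while using only part of the network. This paper gives an explicit local control for that case and a cut formula for its guaranteed throughput. It also shows that no control has a better worst-case guarantee of this form.

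### 1.2 Related work

For constant capacities, Como et al. [2] related the resilience of local routing to the min-cut capacity. Como, Lovisari and Savla [3] proved that monotone distributed routing is throughput optimal. Switching capacities with spillback were analyzed for two links in [4], and sensor faults for parallel links in [5].

Our control belongs to the back-pressure and balancing family [6, 7]. Pressures normalized by storage appear in [8]. Two earlier results are closest to ours. Awerbuch, Brinkmann and Scheideler [9] showed that local balancing in an adversarial packet network delivers a fraction $1-\varepsilon$ of the offline optimum, if its buffers are larger by a factor of order (path length)$/\varepsilon$. Bunn and Ostrovsky [10] showed that, with equal buffers, the best competitive ratio on $n$ nodes has order $1/n$. Their lower bound uses an adversary who watches the buffers and may connect any two nodes.

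Thus the balancing mechanism, and the order of the storage that suffices for it, are known. We obtain the exact tradeoff at every storage ratio. Our converse needs only a series-parallel network and a known Markov chain that does not react to the control.

Cuts that move over time come from the theory of flows over time [11, 12]. Averaging over level sets is a standard device for cut functions [13].

### 1.3 Our contributions

We answer two questions:

(i) What throughput can local feedback guarantee when storage is finite and the mode is hidden?

(ii) How much better can a centralized or mode-observing control be?

For (i), Theorem 3 gives the guarantee $\sup_\beta C(\beta)/(1+\beta L)$ for acyclic networks. Links with infinite storage do not count toward $L$. Sensor faults are allowed on finite-storage links. A fault costs at most an outage of the link, plus one load of its storage whenever the reading jumps upward. For cell transmission networks without sensor faults, $\beta=0$ yields a *min-expected-min-cut capacity*. On each such network this is exactly the throughput that can be guaranteed over all switching speeds (Corollary 1).

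For (ii), Theorem 1 shows that the factor $1+\beta L$ cannot be reduced by any nonanticipative control. Theorem 2 shows that a mode-dependent control can outperform every control that sees only densities and capacities by a factor arbitrarily close to $L+1$. Corollary 2 gives the matching upper bound for nearly rectangular fundamental diagrams. Both converses are worst-case statements, and their examples use strongly correlated disruptions.

Section 2 gives the model. Section 3 proves the converses, and Section 4 constructs the control that meets them. Section 5 concludes.

## 2 Dynamic flow network with finite storage

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite acyclic directed graph, with parallel links allowed. A constant demand $\alpha$ enters a link $e_o$ that ends at the origin $v_o$. Every other link lies on a path from $v_o$ to the destination $v_d$. We write $\sigma_e$ for the starting node of $e$, and $\mathcal E_v^-$, $\mathcal E_v^+$ for the links entering and leaving $v$.

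Link $e$ has unit length, density $X_e(t)$ and storage $x_e^{\max}$. The links with finite and infinite storage form the sets $\mathcal E_f$ and $\mathcal E_\infty$, with $e_o\in\mathcal E_\infty$. The *depth* $L$ is the largest number of links of $\mathcal E_f$ on a directed path.

### 2.1 Flows, controls and disruptions

The mode $S(t)$ is an irreducible Markov chain on a finite set, with rates $\lambda_{ss'}$ and stationary distribution $p$. In mode $s$, link $e$ has sending flow $f_e(s,x_e)$, receiving flow $r_e(s,x_e)$ and sensor reading $T_e(s,x_e)$. The sensor is *faulty* in mode $s$ if $T_e(s,\cdot)$ is not the identity. The following assumptions hold throughout.

**Assumption 1 (Flows).** The functions $f_e(s,\cdot)$ and $r_e(s,\cdot)$ are Lipschitz with values in $[0,\Gamma]$. The first is non-decreasing and vanishes at $0$. The second is non-increasing and vanishes at $x_e^{\max}$ if $e\in\mathcal E_f$, and is constant if $e\in\mathcal E_\infty$.

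An unrestricted receiving flow is represented by a constant larger than the sum of all sending flows.

**Assumption 2 (Sensors and nominal mode).** Each $T_e(s,\cdot)$ is Lipschitz and non-decreasing, and only links of $\mathcal E_f$ have faulty sensors. In some nominal mode $s_0$ no sensor is faulty, $f_e(s_0,x_e)>0$ for $x_e>0$, and $r_e(s_0,x_e)>0$ for $x_e<x_e^{\max}$.

A *control* chooses flows $q_{ej}(t)\ge0$ between adjacent links, as measurable functions of the initial state and the mode history up to time $t$. The total inflow $a_e$ and outflow $d_e$ of link $e$ must satisfy $a_e\le r_e$ for $e\ne e_o$, and $d_e\le f_e$. Then

$$\dot X_e=a_e-d_e,\qquad a_{e_o}=\alpha,\qquad d_e=f_e\quad(e\in\mathcal E^-_{v_d}).$$

This includes the control laws $\mu(s,x)$ of [1], which are executed as

$$q_{ej}=\mu_{ej}\min\Big\{1,\ \frac{f_e}{\sum_{j'}\mu_{ej'}},\ \frac{r_j}{\sum_{e'}\mu_{e'j}}\Big\}, \tag{1}$$

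with $q_{ej}=0$ when $\mu_{ej}=0$.

A control is *mode-blind* if it depends on the mode only through the past and present of the functions $f_e(S(t),\cdot)$, $r_e(S(t),\cdot)$ and $T_e(S(t),\cdot)$. Such a control may be centralized, have memory, and know the true densities and all transition rates.

Write $\bar F_{se}=\sup f_e(s,\cdot)$ and $\bar R_{se}=\sup r_e(s,\cdot)$.

**Definition 1.** A network is *peaked* if every $e\in\mathcal E_f$ has a density $x_e^c$ at which $f_e(s,\cdot)$ and $r_e(s,\cdot)$ are maximal for all $s$. It is *concave* if, in addition, these functions are concave. It is *$\kappa$-trapezoidal* if, for every $e\in\mathcal E_f$, they are all maximal on a common interval of length $b_e=x_e^{\max}/\kappa$.

The cell transmission model [14] with capacity-reducing disruptions, as used in [1], is concave. As $\kappa\downarrow1$, a trapezoidal diagram becomes rectangular.

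### 2.2 Stability and moving cuts

As in [1], the network is *stable* if there is $Z<\infty$ such that, for every initial condition,

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|X(u)|\,du\le Z,$$

where $|\cdot|$ is the 1-norm. The *throughput* of a control is the supremum of the demands that it stabilizes. The supremum over all controls is denoted by $\alpha^*$.

A *cut* is a set $A\subseteq\mathcal E$ containing $e_o$. Given sending and receiving capacities $F_{se},R_{se}\in[0,\Gamma]$, its capacity in mode $s$ is

$$c_s(A)=\sum_{v\ne v_d}\min\Big\{\sum_{i\in\mathcal E_v^-\cap A}F_{si},\ \sum_{j\in\mathcal E_v^+\setminus A}R_{sj}\Big\}+\sum_{i\in\mathcal E_{v_d}^-\cap A}F_{si}. \tag{2}$$

Choosing one term of the minimum at $v$ amounts to assigning $v$ to one side of a node cut. Hence $\min_Ac_s(A)$ is the usual min-cut capacity for the link capacities $\min\{F_{se},R_{se}\}$, with capacity $F_{se_o}$ on $e_o$.

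**Definition 2.** A *moving cut* on a time interval $J$ is a family of cuts $A(t)$ with finitely many changes, in which no link of $\mathcal E_\infty$ changes sides. Given weights $w_e\ge0$, its cost is

$$\int_Jc_{S(t)}(A(t))\,dt+\sum_{e\in\mathcal E_f}w_eN_e,$$

where $N_e$ counts the times that $e$ leaves $A(t)$. Let $M(J)$ be the least cost for the realized mode path, and define

$$C(F,R,w)=\lim_{H\to\infty}\frac1H\,\mathbb E\,M([0,H]).$$

The quantity $M$ is a minimum cut of the time-expanded network. It is therefore the natural benchmark for a planner who knows the future and has storage $w$ [11, 12]. The next lemma is proved in Appendix A.1.

**Lemma 1.** The limit exists and does not depend on the initial mode. It is non-decreasing and positively homogeneous in $(F,R,w)$, and continuous in $(F,R)$. Moreover,

$$C(F,R,0)=\min_{e_o\in B\subseteq\mathcal E_\infty}\ \sum_sp_s\min_{A:\,A\cap\mathcal E_\infty=B}c_s(A), \tag{3}$$

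$$\alpha^*\le C(\bar F,\bar R,x^{\max})\le C(\bar F,\bar R,0)+\sum_{s\ne s'}p_s\lambda_{ss'}\sum_{e\in\mathcal E_f}x_e^{\max}. \tag{4}$$

## 3 Resiliency analysis

This section bounds the throughput of all controls on a family of networks.

### 3.1 Main results

The first result applies even to controls that observe the mode.

**Theorem 1.** For every $L\ge1$, $\beta>0$ and $\varepsilon\in(0,1)$, there is a concave, $(1+\varepsilon)$-trapezoidal, series-parallel network of depth $L$, without sensor faults, such that $C(\bar F,\bar R,\beta b)>0$ and

$$\alpha^*\le(1+\varepsilon)\,\frac{C(\bar F,\bar R,\beta b)}{1+\beta L}.$$

The second result compares two classes of controls on the same network.

**Theorem 2.** For every $L\ge1$ and $\varepsilon\in(0,1)$, there is a concave, $(1+\varepsilon)$-trapezoidal, series-parallel network of depth $L$, without sensor faults, with the following property. Some mode-dependent law $\mu(s)$ has a positive throughput that is at least $(L+1)/(1+\varepsilon)$ times that of every mode-blind control.

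In Theorem 2, modes with equal capacities differ in what happens next. The gain comes from this information.

### 3.2 Proof of Theorem 1

The construction assigns a value to stored traffic that is a martingale except at two endpoints. A nonanticipative control cannot profit from its fluctuations, whereas every moving cut must pay for them.

#### 3.2.1 Construction

Put $D=1+\beta L$ and $\xi=\varepsilon/2$. For a large integer $K$, let

$$\lambda=\frac{\beta K(K+1)}{D^2},\qquad g_0=1,\qquad g_k=\begin{cases}1/K,&1\le k\le K/D,\\ 1/K^2,&K/D<k\le K.\end{cases}$$

After $e_o$, the network consists of bundle $0$, link $e_1$, bundle $1$, …, link $e_L$, bundle $L$, in series. Bundle $i$ has $K+1$ parallel links $(i,0),\dots,(i,K)$ with infinite storage. Each $e_i$ has storage $1+2\xi$.

The mode consists of a *level* and an independent *flag*. The level is a random walk on $\{0,\dots,K\}$ that jumps to each neighbor at rate $\lambda$, so its stationary distribution is uniform. The flag is a two-state chain that is on with stationary probability $\eta$.

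Fix $\Gamma\ge K+1$. When the flag is on, all capacities equal $\Gamma$, which supplies the nominal mode. When it is off, the capacities are as follows.

| Link | Receiving capacity $\bar R$ | Sending capacity $\bar F$ |
|---|---|---|
| $e_o,e_1,\dots,e_L$ | $\Gamma$ | $\Gamma$ |
| $(0,k)$ | $g_k$ | $\Gamma$ at level $k$, otherwise $0$ |
| $(i,k)$, $0<i<L$ | $\Gamma$ at level $k$, otherwise $0$ | $\Gamma$ at level $k$, otherwise $0$ |
| $(L,k)$ | $\Gamma$ at level $k$, otherwise $0$ | $g_{K-k}$ |

Every sending flow is $\min\{\Gamma x_e/\xi,\bar F_{se}\}$. The receiving flow is $\min\{\Gamma(1+2\xi-x_e)/\xi,\bar R_{se}\}$ on $e_1,\dots,e_L$, and $\bar R_{se}$ elsewhere. The network is concave and $(1+\varepsilon)$-trapezoidal, with $b_{e_i}=1$.

#### 3.2.2 Upper bound on throughput

At level $k$, define

$$W(k,x)=x_{e_o}+\sum_{i=0}^L\sum_{j=0}^K\Big(1-\frac jK\Big)x_{(i,j)}+\Big(1-\frac kK\Big)\sum_{i=1}^Lx_{e_i}\ \le\ |x|.$$

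While the flag is off, $e_i$ exchanges traffic only with $(i-1,k)$ and $(i,k)$. These three links have the same coefficient in $W$. Hence, under any control,

$$\dot W\ge\alpha-2\sum_{j=0}^Kg_j\frac jK\ge\alpha-\frac1{D^2}-\frac3K.$$

While the flag is on, $\dot W\ge\alpha-|\mathcal E|\Gamma$.

The jumps of the level contribute zero mean drift for $0<k<K$, and non-negative drift for $k=K$. For $k=0$ they contribute at least $-\lambda L(1+\varepsilon)/K$, and this level has stationary probability $1/(K+1)$. Since $X$ is adapted to the mode history, Dynkin's formula shows that $\mathbb E W$ grows linearly in time unless

$$\alpha\le\frac{1+(1+\varepsilon)\beta L}{D^2}+\frac3K+\eta|\mathcal E|\Gamma
=\frac{1+\varepsilon}D-\frac{\varepsilon}{D^2}+\frac3K+\eta|\mathcal E|\Gamma. \tag{5}$$

Thus the right side of (5) bounds $\alpha^*$.

#### 3.2.3 Lower bound on moving cuts

The walk needs mean time $(k+1)/\lambda$ to go from $k$ to $k+1$, and $(K-k)/\lambda$ to return. Round trips between levels $k<k'$ therefore occur at the long-run rate

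$$\rho(k,k')=\frac{\lambda}{(K+1)(k'-k)}=\frac{\beta K}{D^2(k'-k)}.$$

**Lemma 2.** Let $P_0\subseteq P_1\subseteq\dots\subseteq P_L$ be sets of levels with $0\in P_0$ and $K\notin P_L$. There are levels $k_i<k_i'$, with $k_i\in P_{i-1}$ and $k_i'\notin P_i$, such that

$$\sum_{k\notin P_0}g_k+\sum_{k\in P_L}g_{K-k}+\beta\sum_{i=1}^L\rho(k_i,k_i')\ \ge\ 1-\frac{L+1}K. \tag{6}$$

*Proof.* Let $n_0=1+\max P_0$ and $n_i=\min\{k\ge n_{i-1}:k\notin P_i\}$. Then $1\le n_0\le\dots\le n_L\le K$, and $n_i-1\in P_i$ by induction. Take $k_i=n_{i-1}-1$ and $k_i'=n_i$, and put

$$u=\frac1K\sum_i(k_i'-k_i)=\frac{n_L-n_0+L}K.$$

Each level $k\in\{1,\dots,K-1\}$ appears in at least one of the first two sums of (6). It therefore contributes at least $g_k+g_{K-k}-1/K$. The levels $n_0,\dots,n_L-1$ appear in both sums and contribute $g_k+g_{K-k}$. Since $\sum_{k=1}^{K-1}g_k\ge1/D-1/K$, the two sums total at least

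$$\frac2D-1+u-\frac{L+1}K.$$

By the Cauchy–Schwarz inequality, the third term of (6) is at least $(\beta L/D)^2/u$. Finally,

$$\frac2D-1+u+\frac{(\beta L/D)^2}{u}\ge\frac2D-1+\frac{2\beta L}D=1.\qquad\square$$

Consider a moving cut with weights $w_{e_i}=\beta$. The sets $P_i=\{k:(i,k)\in A(t)\}$ do not depend on time. We bound the cost as if the flag were always off, which only lowers capacities.

The nodes $v_o$ and $v_d$ contribute the first two sums of (6) per unit time. If $0\notin P_0$ or $K\in P_L$, this is at least $1$. If some level belongs to $P_{i-1}\setminus P_i$, the cut pays $\Gamma$ at that level, whichever side $e_i$ is on. Its long-run cost is then at least $\Gamma/(K+1)\ge1$.

In the remaining case Lemma 2 applies. In each round trip between $k_i$ and $k_i'$, let $\tau$ be the length of the first sojourn at $k_i$, and $\tau'$ that of the next sojourn at $k_i'$. One of three things happens:

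- Link $e_i$ is outside $A(t)$ throughout the first sojourn, at cost $\Gamma\tau$.
- It is inside $A(t)$ throughout the second, at cost $\Gamma\tau'$.
- It leaves $A(t)$ between the start of the first and the end of the second, at cost $\beta$.

Each round trip thus costs at least $\min\{\beta,\Gamma\tau,\Gamma\tau'\}$, whose mean tends to $\beta$ as $\Gamma\to\infty$. Different indices $i$ and different round trips use different parts of the cost.

There are finitely many choices of $(P_i)$. The renewal-reward theorem and Fatou's lemma give

$$C(\bar F,\bar R,\beta b)\ge1-\frac{L+2}K$$

for all large $\Gamma$, uniformly in $\eta$. Choose $K$ large, then $\Gamma$ large, then $\eta$ small. Comparison with (5) proves Theorem 1. $\square$

### 3.3 Proof of Theorem 2

We use the same network with $\beta=1$, so $D=L+1$, and change the mode process.

#### 3.3.1 The hidden mode

Divide time into independent *stages*. Each has an Erlang length with $m$ phases and mean $\Delta=1/(2\lambda)$. After each stage the level takes a fair $\pm1$ step, which is suppressed if it would leave $\{0,\dots,K\}$. Round trips still occur at the rates $\rho(k,k')$.

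Stages are grouped into blocks of $N$. The level sequence $\gamma=(\gamma_1,\dots,\gamma_N)$ of a block is drawn when the block begins. The mode consists of $\gamma$, the stage index $n$, the phase and the flag. It is a finite irreducible chain.

The triple (level, phase, flag) is Markov in its own filtration, and every mode-blind control is adapted to that filtration. In it the steps are fair, and steps from $0$ to $1$ still have long-run rate $\lambda/(K+1)$. Hence (5) bounds the throughput of every mode-blind control.

#### 3.3.2 A plan for each block

Let $\nu_\gamma$ be the long-run number of blocks with sequence $\gamma$ per unit time. Build a static network with a source, a sink, a node for each link $(i,k)$, and nodes $(i,\gamma,n)$ for $1\le i\le L$. Its arcs are:

- source $\to(0,k)$ with capacity $g_k$, and $(L,k)\to$ sink with capacity $g_{K-k}$;
- $(i-1,\gamma_n)\to(i,\gamma,n)$ and $(i,\gamma,n)\to(i,\gamma_n)$ with infinite capacity;
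- $(i,\gamma,n)\to(i,\gamma,n+1)$ with capacity $\nu_\gamma$, for $n<N$.

For a cut of finite capacity, let $P_i$ be the set of $k$ with $(i,k)$ on the source side. These sets are nested. If $0\notin P_0$ or $K\in P_L$, the capacity is at least $1$.

Otherwise apply Lemma 2. Each passage from $k_i$ to $k_i'$ inside a block $\gamma$ forces a separate arc of capacity $\nu_\gamma$ into the cut. For each $i$, at most one passage straddles each block boundary. So every cut has capacity at least $1-(L+1)/K-L/(N\Delta)$.

Take a maximum flow and mix it, with a small weight, with the flow that sends $1/K^2$ straight through at every level. For large $N$ this gives a flow of value $\Phi\ge1-(L+2)/K$, with a positive amount $\varphi_{ik}$ passing through every node $(i,k)$.

Let $\nu_\gamma I_{i\gamma n}$ and $\nu_\gamma O_{i\gamma n}$ be its values on the infinite-capacity arcs into and out of $(i,\gamma,n)$. The partial sums of $I_{i\gamma n}-O_{i\gamma n}$ over $n$ lie in $[0,1]$ and vanish at $n=N$.

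Fix $\theta_0<\theta_1<\dots<\theta_L<1$, with $\theta_0$ close to $1$. In stage $n$ of block $\gamma$, command

$$\mu_{e_o,(0,k)}=\theta_0\varphi_{0k},\qquad \mu_{(i-1,\gamma_n),e_i}=\frac{\theta_iI_{i\gamma n}}\Delta,\qquad \mu_{e_i,(i,\gamma_n)}=\frac{\theta_iO_{i\gamma n}}\Delta,$$

and zero elsewhere. Take $\Gamma$ larger than all commands. By (1), a command is executed in full unless the sending link has density below $\xi$, or the receiving link is some $e_i$ with density above $1+\xi$.

#### 3.3.3 Stability

Let $\hat x_i(t)\in[0,1]$ be $\theta_i$ times the planned partial sum, interpolated linearly over each stage. Let $\zeta_i(t)$ be the absolute difference between its derivative and the commanded net inflow of $e_i$. Over a stage of length $\tau$,

$$\int\zeta_i\,dt\le|\tau/\Delta-1|,\qquad \mathbb E|\tau/\Delta-1|\le m^{-1/2}.$$

When $X_{e_i}>\xi+\hat x_i$, the outflow of $e_i$ is as commanded. So $(X_{e_i}-\xi-\hat x_i)_+$, which lies in $[0,2]$, has derivative at most $\zeta_i$ minus the inflow shortfall incurred while $X_{e_i}>1+\xi$. Over any time interval, this shortfall totals at most $2+\int\zeta_i\,dt$.

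It follows that each $e\in\mathcal E_\infty$ satisfies

$$X_e(t)-X_e(t')\le2+Y_e(t)-Y_e(t')\quad\text{if }X_e\ge\xi\text{ on }[t',t], \tag{7}$$

where $Y_e(0)=0$ and $Y_e$ is defined as follows.

- For $e_o$, take $\dot Y_e=\alpha-\theta_0\Phi$.
- For $(i,k)$ with $i<L$, let $\dot Y_e$ be the commanded net inflow plus $\zeta_{i+1}$. Its long-run mean is at most $(\theta_i-\theta_{i+1})\varphi_{ik}+m^{-1/2}/\Delta$.
- For $(L,k)$, let $\dot Y_e$ be the commanded inflow minus $g_{K-k}$. Its long-run mean is $\theta_L\varphi_{Lk}-g_{K-k}$.

All these means are negative if $\alpha<\theta_0\Phi$ and $m$ is large. By (7),

$$X_e(t)\le\big(X_e(0)+Y_e(t)\big)_++\xi+2+\sup_{t'\le t}\big(Y_e(t)-Y_e(t')\big).$$

The increments of $Y_e$ regenerate whenever a block starts in a fixed mode. The length of a cycle and the variation of $Y_e$ over it have all moments. The standard bounds for random walks with negative drift [15] show that the mean of the first term tends to zero, and that the last term has a bounded time-average mean. The last term does not involve $X(0)$. Hence the network is stable for all $\alpha<\theta_0\Phi$.

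Choose $K$ large and $\theta_0$ close to $1$, and choose $\eta$ small after $\Gamma$ is fixed. Comparison with (5) proves Theorem 2. $\square$

## 4 Resilient control design

We now meet these limits with a local control.

Give each link a *band* $[x_e^-,x_e^+]\subset(0,x_e^{\max})$. Its width $b_e>0$ is the usable storage. Links of $\mathcal E_\infty$ share one width $b_\infty$. With $\psi(u)=\min\{1,\max\{0,u\}\}$, the true and the measured *pressures* are

$$y_e=\psi\Big(\frac{x_e-x_e^-}{b_e}\Big),\qquad z_e(s,x_e)=\psi\Big(\frac{T_e(s,x_e)-x_e^-}{b_e}\Big).$$

Fix $\delta\in(0,1]$. Each node $v\ne v_d$ selects the largest $h_v\in[0,1]$ for which the flows

$$d_i=f_i\,\psi\Big(\frac{z_i-h_v}\delta\Big)\quad(i\in\mathcal E_v^-),\qquad a_j=r_j\,\psi\Big(\frac{h_v-z_j}\delta\Big)\quad(j\in\mathcal E_v^+) \tag{8}$$

have equal sums. It sets $\mu_{ij}=d_ia_j/\sum_{j'}a_{j'}$, or zero if the sums vanish. By (1) these commands are executed in full.

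We call this the *pressure control*. A node uses only the readings and the current sending and receiving flows of its own links, as the logit and priority rules in [1] do. In particular, the control is mode-blind. The next lemma is proved in Appendix A.2.

**Lemma 3.** The pressure control is well defined and Lipschitz in $x$. It is monotone: for $e'\ne e$, the inflow $a_e$ is non-decreasing and the outflow $d_e$ is non-increasing in $x_{e'}$.

### 4.1 Main results

Define the capacities available on the bands by

$$\hat F_{se}=f_e(s,x_e^-),\qquad \hat R_{se}=r_e(s,x_e^+),$$

and set both to zero if the sensor of $e$ is faulty in mode $s$. They do not depend on $b_\infty$.

Let $\nu_e$ be the sum of $p_s\lambda_{ss'}$ over the transitions for which $T_e(s',x_e)>T_e(s,x_e)$ at some density. Put $\omega=\sum_{e\in\mathcal E_f}\nu_ex_e^{\max}$. Without sensor faults, $\omega=0$.

**Theorem 3 (Max-flow min-moving-cut).** Consider an acyclic network of depth $L$ satisfying Assumptions 1 and 2. If

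$$\alpha<\sup_{\beta\ge0}\frac{C(\hat F,\hat R,\beta b)-\omega-2|\mathcal E|\Gamma\delta}{1+\beta L}, \tag{9}$$

then the pressure control stabilizes the network for all sufficiently large $b_\infty$. If $\mathcal E_\infty=\{e_o\}$, every $b_\infty>0$ works.

The control does not depend on $\beta$, and the term in $\delta$ can be made arbitrarily small. The statistics of the disruptions enter the design only through the required size of $b_\infty$.

By Theorem 1, the denominator in (9) cannot be reduced for any $L$ and $\beta$. For example, consider trapezoidal networks without sensor faults. To approach a fraction $1-\varepsilon$ of $C(\bar F,\bar R,w)$, usable storage $L(1-\varepsilon)w/\varepsilon$ suffices. No smaller multiple of $w$ suffices for all such networks of depth $L$.

We call $C_0=C(\bar F,\bar R,0)$, given by (3), the *min-expected-min-cut capacity*.

**Corollary 1.** Consider a peaked network without sensor faults.

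(i) Every demand below $C_0$ is stabilized by a pressure control.

(ii) If all transition rates are multiplied by a factor tending to zero, then $\alpha^*\to C_0$.

(iii) We have $C_0\ge\mathrm{EMCC}$, with equality if $\mathcal E_\infty=\{e_o\}$. If all links have infinite storage and unrestricted receiving flows, then $C_0=\mathrm{MECC}$.

**Corollary 2.** Consider a network of depth $L$ without sensor faults. A pressure control stabilizes any given demand below

(i) $\alpha^*/(1+\kappa L)$, if the network is $\kappa$-trapezoidal;

(ii) $\alpha^*/(1+\sqrt L)^2$, if the network is concave.

Together with Theorem 2, part (i) shows that the largest factor gained by observing the mode tends to $L+1$ as $\kappa\downarrow1$. In that limit, centralization, memory and knowledge of the transition rates do not improve the worst-case ratio of a mode-blind control.

### 4.2 Numerical example

Consider the Wheatstone network of [1], in which the sending capacity of $e_5$ vanishes half of the time. If $e_1,\dots,e_5$ have finite storage, then $C_0=0.75$. The pressure control thus approaches the throughput of the mode-dependent control of [1] without seeing the mode. This is only a guarantee: the controls simulated in [1] reach up to $0.873$ at the switching rates used there.

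If $e_5$ alone is given infinite storage, both choices of $B$ in (3) give $1$. One long link therefore restores the nominal throughput.

Now add the fault of [1], in which the sensor of $e_4$ reads zero half of the time. Treating the fault as an outage changes neither value of (3). Repairs occur at rate $0.05$ and $x_{e_4}^{\max}=1.5$, so $\omega=0.075$. The two guarantees become $0.675$ and $0.925$.

### 4.3 Proof of Theorem 3

Fix a $\beta$ for which the fraction in (9) exceeds $\alpha$. All cuts are evaluated with $(\hat F,\hat R,\beta b)$. Choose $c>0$ such that

$$(1+\beta L)\alpha+\omega+2|\mathcal E|\Gamma\delta+3c\le C(\hat F,\hat R,\beta b). \tag{10}$$

Let $\ell_v$ be the largest number of finite-storage links on a path from $v$ to $v_d$, so that $\ell_{v_o}=L$ and $\ell_{v_d}=0$. Our Lyapunov function is

$$V(s,x)=(1+\beta L)x_{e_o}+\sum_{e\ne e_o}\int_0^{x_e}\big(z_e(s,u)+\beta\ell_{\sigma_e}\big)\,du.$$

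We first show that $V$ dissipates at the rate of an average cut. We then assemble these cuts into moving cuts, and finally deduce stability.

#### 4.3.1 Dissipation

Suppose that $x_{e_o}\ge x_{e_o}^+$, so $y_{e_o}=z_{e_o}=1$. Set $h_{v_d}=0$. Flow conservation at the nodes gives

$$d_{e_o}-\sum_{e\ne e_o}z_e\dot X_e=\sum_v\Big[\sum_{i\in\mathcal E_v^-}d_i(z_i-h_v)+\sum_{j\in\mathcal E_v^+}a_j(h_v-z_j)\Big]. \tag{11}$$

Every term on the right is non-negative. If link $i$ has a sound sensor and $y_i-h_v\ge\delta$, then $x_i>x_i^-$ and $d_i=f_i\ge\hat F_{si}$. The same reasoning applies to outgoing links. Hence, in all cases,

$$d_i(z_i-h_v)\ge\hat F_{si}(y_i-h_v)_+-\Gamma\delta,\qquad a_j(h_v-z_j)\ge\hat R_{sj}(h_v-y_j)_+-\Gamma\delta. \tag{12}$$

For $\theta\in(0,1)$, the set $\{e:y_e>\theta\}$ is a cut. Define

$$\tilde c_s(y)=\int_0^1c_s(\{e:y_e>\theta\})\,d\theta.$$

In (2), bound the minimum at $v$ by its first term if $\theta\ge h_v$, and by its second term otherwise. Integration gives

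$$\tilde c_s(y)\le\sum_v\Big[\sum_{i\in\mathcal E_v^-}\hat F_{si}(y_i-h_v)_++\sum_{j\in\mathcal E_v^+}\hat R_{sj}(h_v-y_j)_+\Big]. \tag{13}$$

Next, $\ell$ does not increase along any link, and drops by at least one along each finite-storage link. Conservation at the nodes therefore gives

$$\sum_{e\ne e_o}\ell_{\sigma_e}\dot X_e\le L\,d_{e_o}-\sum_{e\in\mathcal E_f}d_e. \tag{14}$$

Combine (11)–(14) with $\dot X_{e_o}=\alpha-d_{e_o}$. The terms in $d_{e_o}$ cancel, so between mode jumps

$$\dot V\le(1+\beta L)\alpha+2|\mathcal E|\Gamma\delta-\tilde c_s(y)-\beta\sum_{e\in\mathcal E_f}d_e. \tag{15}$$

#### 4.3.2 From pressures to moving cuts

Let $J=[t_0,t_0+H]$ and suppose that

$$X_{e_o}(t_0)\ge x_{e_o}^++\Gamma H. \tag{16}$$

Then (15) holds throughout $J$. Put $\bar y_e(t)=y_e(t)$ on $\mathcal E_f$ and $\bar y_e(t)=y_e(t_0)$ on $\mathcal E_\infty$. Moving one link across a cut changes its capacity by at most $\Gamma$. Therefore

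$$|\tilde c_s(y)-\tilde c_s(\bar y)|\le\chi:=(|\mathcal E_\infty|-1)\,\Gamma^2H/b_\infty.$$

Each $y_e$ is Lipschitz in time. By the one-dimensional coarea formula, $A_\theta(t)=\{e:\bar y_e(t)>\theta\}$ is a moving cut for almost every $\theta$. Its release counts satisfy

$$\int_0^1N_e(\theta)\,d\theta=\int_J(-\dot y_e)_+\,dt\le\frac1{b_e}\int_Jd_e\,dt,\qquad e\in\mathcal E_f.$$

Each $A_\theta$ costs at least $M(J)$. Averaging over $\theta$ yields

$$M(J)\le\int_J\Big(\tilde c_{S(t)}(y(t))+\beta\sum_{e\in\mathcal E_f}d_e(t)\Big)dt+\chi H. \tag{17}$$

At a mode jump, the term of link $e$ in $V$ can increase only if the transition is counted in $\nu_e$, and then by at most $x_e^{\max}$. Let $\Omega(J)$ be the sum of these bounds over $J$. Then $\mathbb E\,\Omega(J)/H\to\omega$ from every starting mode.

By Lemma 1, we can fix $H$ so that, from every starting mode,

$$\mathbb E[M(J)-\Omega(J)]\ge\big(C(\hat F,\hat R,\beta b)-\omega-c\big)H.$$

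This choice does not depend on $b_\infty$. Now take $b_\infty$ large enough that $\chi\le c$. This is no restriction if $\mathcal E_\infty=\{e_o\}$. From (10), (15) and (17), whenever (16) holds,

$$\mathbb E\big[V(t_0+H)-V(t_0)\,\big|\,S(t_0),X(t_0)\big]\le-cH. \tag{18}$$

#### 4.3.3 Stability

The following lemma, proved in Appendix A.3, removes the dependence on the initial state.

**Lemma 4.** Under the pressure control, each $e\in\mathcal E_\infty\setminus\{e_o\}$ satisfies $X_e(t)\le\max\{X_e(0),x_e^+\}$. Almost surely, $X_e$ enters $[0,x_e^+]$ in finite time and stays there.

Let $V_n=V(S(nH),X(nH))$. Let $G_n$ be the event that all links in Lemma 4 lie in $[0,x_e^+]$ at time $nH$. Then $\Pr(G_n)\to1$.

The derivative and the jumps of $V$ are bounded uniformly in the state. Hence $V_{n+1}-V_n$ has a uniformly bounded conditional second moment. If (16) fails at time $nH$, then $V_n$ is bounded by a constant that depends on $X(0)$. On $G_n$ this constant can be chosen independently of $X(0)$. Expanding the square and using (18), we obtain

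$$\mathbb E[V_{n+1}^2-V_n^2]\le-2cH\,\mathbb EV_n+Z_1+Z_2\,(1-\Pr(G_n)),$$

where only $Z_2$ depends on the initial condition. Summing over $n$ gives

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb EV_n\le\frac{Z_1}{2cH}.$$

Finally, $X_{e_o}\le V_n+\alpha H$ on $[nH,(n+1)H]$. The other densities are controlled by their storage or by Lemma 4. The network is therefore stable. $\square$

### 4.4 Proofs of Corollaries 1 and 2

On $\mathcal E_\infty$, take $x_e^-$ large. Then $\hat R=\bar R$ on these links, and $\hat F$ is arbitrarily close to $\bar F$. Take $\delta$ small. It remains to choose $\beta$ and the bands on $\mathcal E_f$.

For Corollary 1(i), shrink each band to $x_e^c$, take $\beta=0$, and use the continuity in Lemma 1. Part (ii) follows from (i) and (4). The statements about the EMCC follow from (3), since $\mathrm{EMCC}=\sum_sp_s\min_Ac_s(A)$.

If receiving flows are unrestricted, the minimum at $v$ in (2) equals its first term unless $\mathcal E_v^+\subseteq A$, in which case it is zero. So $c_s(A)$ is linear in the sending capacities. If also $\mathcal E_\infty=\mathcal E$, then (3) is the min-cut capacity for the mean capacities, which is the MECC.

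For Corollary 2(i), use the flat part of each diagram as its band, take $\beta=\kappa$, and apply (4). This also covers $L=0$ in part (ii).

For part (ii) with $L\ge1$, let $\theta=1/(1+\sqrt L)$ and

$$x_e^-=\theta x_e^c,\qquad x_e^+=\theta x_e^c+(1-\theta)x_e^{\max},\qquad\beta=1/\sqrt L.$$

Concavity gives $\hat F\ge\theta\bar F$ and $\hat R\ge\theta\bar R$. Also $\beta b_e=\theta x_e^{\max}$. By Lemma 1,

$$\frac{C(\hat F,\hat R,\beta b)}{1+\beta L}\ge\frac{\theta\,C(\bar F,\bar R,x^{\max})}{1+\sqrt L}\ge\frac{\alpha^*}{(1+\sqrt L)^2}.\qquad\square$$

## 5 Concluding remarks

For acyclic networks with Markovian disruptions, the best constant in the max-flow min-moving-cut inequality is $1+\beta L$. A local monotone control approaches it without observing the mode. The MECC and the EMCC are the two extreme cases of the resulting formula at $\beta=0$.

Three questions remain. The converses use correlated disruptions, so a better factor may hold when links fail independently. For concave diagrams, the worst-case value of observing the mode is located only between $L+1$ and $(1+\sqrt L)^2$. Finally, the correction for sensor faults in Theorem 3 is sufficient, but we have not shown it to be optimal.

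## A Appendices

### A.1 Proof of Lemma 1

On each sojourn of the mode, replace a moving cut by the cheapest cut that it visits there. This increases neither part of the cost. So $M$ is a minimum over finitely many candidates, and is measurable.

We have $0\le M([0,H])\le\Gamma H$, by the constant cut $\{e_o\}$. Also, $M$ is superadditive over adjacent intervals. Fekete's lemma gives the limit for a stationary mode process.

Two copies of the chain can be coupled to agree after a time of finite mean. The two costs of any moving cut then differ by at most $|\mathcal E|\Gamma$ times that time. So the limit is the same for every initial mode. Monotonicity, homogeneity and continuity follow from (2).

If $w=0$, fix $B=A(t)\cap\mathcal E_\infty$ and minimize separately at each time. The ergodic theorem gives (3). The minimizing cut changes only at mode jumps, which gives the second inequality in (4).

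For the first inequality, consider the net flow out of a cut $A$ at a node $v\ne v_d$. It equals

$$\sum_{i\in\mathcal E_v^-\cap A}d_i-\sum_{j\in\mathcal E_v^+\cap A}a_j=\sum_{j\in\mathcal E_v^+\setminus A}a_j-\sum_{i\in\mathcal E_v^-\setminus A}d_i,$$

so it is at most the corresponding term of (2) for $(\bar F,\bar R)$. The same holds at $v_d$. Hence the traffic stored in $A(t)$ grows at rate at least $\alpha-c_{S(t)}(A(t))$, and drops by at most $x_e^{\max}$ when $e$ is released. Under any control, $|X(H)|\ge\alpha H-M([0,H])$. If $\alpha>C(\bar F,\bar R,x^{\max})$, then $\mathbb E|X(H)|$ grows linearly. $\square$

### A.2 Proof of Lemma 3

As functions of $h_v$, each $d_i$ is continuous and non-increasing, and vanishes at $1$. Each $a_j$ is continuous and non-decreasing, and vanishes at $0$. So a largest balancing value exists.

Suppose that a change of state perturbs these functions by a total of $\epsilon$ in the supremum norm, and moves the balancing value from $h$ to $h'$. The old functions are out of balance by at most $\epsilon$ at $h'$. All terms of $\sum d_i-\sum a_j$ move in the same direction between $h$ and $h'$, so their absolute changes sum to at most $\epsilon$. Hence the balanced flows change by at most $2\epsilon$ in total.

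This proves that $d$ and $a$ are Lipschitz in $x$. So is $\mu_{ij}$, because $d_ia_j/\sum_{j'}a_{j'}$ is Lipschitz on the cone of non-negative vectors with $\sum_id_i=\sum_ja_j$.

Raising the density of an incoming link raises its function $d_i$. Raising that of an outgoing link lowers its function $a_j$. In both cases $h_v$ does not decrease. The outflows of the other incoming links therefore do not increase, and the inflows of the other outgoing links do not decrease. $\square$

### A.3 Proof of Lemma 4

If $X_e\ge x_e^+$, then $z_e=1$ and $a_e=0$. This proves the bound and the invariance. In particular, all densities other than $X_{e_o}$ stay below a constant $\bar X$ that depends on the initial state.

Suppose that $X_e>x_e^+$ throughout a sojourn $J$ in the nominal mode. Call a quantity *bounded* if it has a deterministic bound independent of $|J|$. Follow a path from $e$ to $v_d$. We claim that $\int_J(1-y_i)\,dt$ and $\int_Jd_i\,dt$ are bounded for each link $i$ on it.

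For $i=e$, we have $y_e=1$ and $\int_Jd_e\,dt\le\bar X$. Suppose the claim holds for $i$, and let $j$ be the next link, with common node $v$. Since $\delta\le1$, (8) gives

$$1-h_v\le1-y_i+\frac{d_i}{\hat F_{s_0i}},\qquad a_j\le\frac{|\mathcal E|\Gamma(1-h_v)}\delta,\qquad 1-y_j\le1-h_v+\frac{a_j}{\hat R_{s_0j}}.$$

The denominators are positive by Assumption 2. Together with $\int_Jd_j\,dt\le\bar X+\int_Ja_j\,dt$, these inequalities prove the claim for $j$.

On the last link of the path, $d_i=f_i\ge\hat F_{s_0i}\,y_i$. Therefore

$$|J|\le\int_J\Big(1-y_i+\frac{d_i}{\hat F_{s_0i}}\Big)dt$$

is bounded. Nominal sojourns longer than this bound occur almost surely, so $X_e$ eventually enters $[0,x_e^+]$. $\square$
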